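# The limit of acceleration for pseudomonotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the solution of a stochastic variational inequality can be accelerated when only its mean operator is pseudomonotone. Let $n$ be the dimension, $L$ the Lipschitz constant of the mean, $D$ the initial distance to a solution, $\sigma^2$ the variance, and $\kappa=LD/\varepsilon$. We prove that the optimal number of oracle calls for reaching residual $\varepsilon\le\sigma$ is
$$\frac{\sigma^2}{\varepsilon^2}\,\exp\Big((2+o(1))\sqrt{\ln n\,\ln\kappa}\Big)$$
whenever $\ln\ln\kappa\ll\ln n\ll\ln\kappa$. The upper bound is attained by a nested cutting-plane method. The lower bound holds for all randomized algorithms, including those that reuse samples, and it persists for $L$-Lipschitz samples when $\sigma/\varepsilon=\kappa^{o(1)}$. Hence neither Anderson acceleration nor any other technique can reach the noise level with a number of calls polynomial in $n$ and $\ln\kappa$, although this is possible with exact evaluations.

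## 1 Introduction

Consider a closed convex set $X\subseteq\mathbb R^n$, a random variable $\xi$, and a measurable operator $T(\xi,x)$ with mean $H(x):=\mathbb E[T(\xi,x)]$. The stochastic variational inequality ${\rm SVI}(X,H)$ asks for $x^*\in X$ with
$$\langle H(x^*),x-x^*\rangle\ge0,\qquad\forall x\in X .$$
We assume that $H$ is pseudomonotone, and impose no such property on the samples or their averages. Besides $n$, two numbers govern the cost of reaching residual $\varepsilon$:
$$\kappa:=LD/\varepsilon,\qquad N:=\sigma^2/\varepsilon^2 .$$

### 1.1 Stochastic approximation

Iusem, Jofré, Oliveira and Thompson [11] showed that the stochastic extragradient method with growing batches solves pseudomonotone problems with $\tilde O(\varepsilon^{-4})$ oracle calls. They later removed the need to know $L$ [12]. The recent methods of Xiao, Shanbhag and Xie [18] and of Alacaoglu and Kim [1] have the same order. For monotone equations, Chen and Luo [8] obtained $\tilde O(\kappa+N)$. All these bounds are polynomial in $\kappa$.

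### 1.2 Acceleration

Qu, Bian and Chen [17] inserted an Anderson step [3] into the stochastic extragradient method and observed a speed-up in experiments. They proved almost sure convergence and an oracle bound $\tilde O(n^2\varsigma^{-3})$ for mean squared residual $\varsigma$. They identify the loss of pseudomonotonicity in the sample averages as the main difficulty. Their work raises the question of how much any acceleration can achieve in this setting.

The factor $N$ cannot be removed, since it is needed to estimate a mean. What can be reduced is the dependence on $\kappa$, and two results suggest that it might be logarithmic. With exact evaluations, Anagnostides, Farina, Sandholm and Zhang [2] solve Lipschitz problems under the Minty condition, and hence pseudomonotone ones, in time polynomial in the dimension and the logarithm of the accuracy. In convex minimization such a rate survives noise: an objective gap $\varepsilon$ is reached with $\tilde O(n\sigma^2D^2/\varepsilon^2+n)$ calls [14, Corollary 4]. One might therefore expect a bound $N\cdot{\rm poly}(n,\ln\kappa)$ for ${\rm SVI}(X,H)$.

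We show that this is false and find the correct rate. Our contributions are the following.

1. We give an algorithm that uses $N\exp((2+o(1))\sqrt{\ln n\ln\kappa})$ calls in the regime of the abstract (Theorem 3.1). It needs only finite variance and never reuses a sample.
2. We prove a matching lower bound, including the constant $2$, for all randomized algorithms (Theorems 4.1 and 4.2). This is the main result. To our knowledge, no lower bound superpolynomial in $n$, $\ln\kappa$ and $N$ was known for this class.
3. We show that the obstruction is present under the assumptions of [17], with Lipschitz samples that may be evaluated at many points (Corollary 4.1). It therefore applies to Anderson acceleration with any memory, safeguard, line search or variance reduction.

Several ingredients come from earlier work. The center-of-gravity method of Levin and Newman, robust mean estimation, and hard instances built on the maximum norm are classical [15]. A projection step is used to obtain a strict cut in [2], and subproblems on balls are used in [7]. Hiding information behind a rare event follows [4]. Nested algorithms and nested hard instances appear in the study of memory-constrained optimization [5, 6]. We also use the high-order proximal step [16] and the Lovász extension [13].

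Section 2 fixes the oracle model and collects tools. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound and the optimal oracle complexity.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(z,R)$ for a closed ball, $P_X$ for the projection onto $X$, and $N_X$ for the normal cone. Further, $[m]:=\{1,\dots,m\}$ and $\mathbf e:=(1,\dots,1)^{\rm T}$. The constant $C$ and those in $O(\cdot)$ are absolute. For $x\in X$ let
$${\rm res}(x):={\rm dist}\big(0,H(x)+N_X(x)\big).$$
The natural residual $r_t(x):=\|P_X(x-tH(x))-x\|$ satisfies $r_t(x)\le t\,{\rm res}(x)$, with equality when $X=\mathbb R^n$.

The set $X$, a point $x_0\in X$, and the numbers $L,D,\sigma,\varepsilon$ are known to the algorithm.

**Assumption 1.** The operator $H$ is $L$-Lipschitz on $X$ and pseudomonotone there, that is, $\langle H(x),y-x\rangle\ge0$ implies $\langle H(y),y-x\rangle\ge0$ for $x,y\in X$. Some solution $x^*$ lies in $B(x_0,D)$.

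**Assumption 2.** $\mathbb E\|T(\xi,x)-H(x)\|^2\le\sigma^2$ for all $x\in X\cap B(x_0,3D)$.

**Assumption 3.** Every sample $T(\xi,\cdot)$ is $L$-Lipschitz on $\mathbb R^n$.

**Definition 2.1.** Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. In one *oracle call*, a randomized algorithm chooses an index $j$ and a point $x$ and receives $T(\xi_j,x)$. Indices may be repeated. Let $\mathcal C$ be the least $M$ such that some algorithm with at most $M$ calls outputs $\hat x\in X$ with ${\rm res}(\hat x)\le\varepsilon$, with probability at least $2/3$, on every instance in $\mathbb R^n$ satisfying Assumptions 1 and 2. Define $\mathcal C_{\rm Lip}\le\mathcal C$ in the same way with Assumption 3 added.

By scaling, both quantities depend only on $n$, $\kappa$ and $N$. We assume $\kappa\ge1$ and $N\ge1$ throughout.

**Lemma 2.1** [10]. Every closed half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

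**Lemma 2.2** [15]. Under Assumption 2, for $x\in X\cap B(x_0,3D)$, one can estimate $H(x)$ to accuracy $\eta$ with probability $1-\delta$ from $O((1+\sigma^2/\eta^2)\ln(2/\delta))$ fresh samples.

*Proof.* The mean of $\lceil36\sigma^2/\eta^2\rceil$ samples is within $\eta/3$ of $H(x)$ with probability at least $3/4$. Take $\lceil8\ln(1/\delta)\rceil$ such means. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of them are that close. Return any mean that lies within $2\eta/3$ of more than half of the means. ∎

The next lemma turns a monotone operator into a pseudomonotone one of nearly constant length.

**Lemma 2.3.** Let $q\ge1$ and let $F,F':\mathbb R^n\to\mathbb R^n$ be continuous and monotone. For every $x$ the equation
$$\|v\|^{q-1}v=F(x-v)\tag{2.1}$$
has a unique solution $v_F(x)$, and the following hold.

(i) The operator $v_F$ is $2q$-Lipschitz and pseudomonotone, and it has the same zeros as $F$.

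(ii) If $\|F-F'\|\le\delta$ everywhere, then
$$\max\{\|v_F(x)\|,\|v_{F'}(x)\|\}^{q-1}\,\|v_F(x)-v_{F'}(x)\|\le2\delta .$$
In particular, $\|v_F(x)-v_{F'}(x)\|\le2$ if $\delta\le1$.

*Proof.* Put $\Phi(v):=\|v\|^{q-1}v$ and $\mu:=\max\{\|v\|,\|v'\|\}$. Then $\|\Phi(v)-\Phi(v')\|\le q\mu^{q-1}\|v-v'\|$. Apply the identity
$$\langle sv-tv',v-v'\rangle=\tfrac{s+t}2\|v-v'\|^2+\tfrac{s-t}2(\|v\|^2-\|v'\|^2)$$
with $s=\|v\|^{q-1}$ and $t=\|v'\|^{q-1}$. It gives
$$\langle\Phi(v)-\Phi(v'),v-v'\rangle\ge\tfrac12\mu^{q-1}\|v-v'\|^2 .\tag{2.2}$$

By monotonicity, $\langle\Phi(v)-F(x-v),v\rangle\ge\|v\|^{q+1}-\|F(x)\|\|v\|$, which is positive for large $\|v\|$. Brouwer's theorem therefore gives a solution of (2.1).

If $v$ and $v'$ solve (2.1) for $F$ and $F'$, then the left side of (2.2) is at most $\delta\|v-v'\|$. This proves uniqueness and the first claim in (ii). The second claim follows by considering $\mu\le1$ and $\mu>1$ separately.

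Now let $v=v_F(x)$ and $v'=v_F(x')$. Monotonicity at $x-v$ and $x'-v'$ gives
$$\langle\Phi(v)-\Phi(v'),x-x'\rangle\ge\langle\Phi(v)-\Phi(v'),v-v'\rangle\ge\tfrac12\mu^{q-1}\|v-v'\|^2 .$$
Hence $\|v-v'\|\le2q\|x-x'\|$, and $\Phi\circ v_F$ is monotone. Since $v_F$ is a pointwise positive multiple of $\Phi\circ v_F$, it is pseudomonotone. The claim about zeros is immediate from (2.1). ∎

For $f:\mathbb Z^p\to[0,1]$ and $u\in\mathbb R^p$ define
$$\mathcal If(u):=\int_0^1f(\lfloor u+\tau\mathbf e\rfloor)\,d\tau=\sum_{c\in\mathbb Z^p}\omega_c(u)f(c).$$
Here $\omega_c(u)$ is the measure of the set of $\tau\in[0,1)$ with $\lfloor u+\tau\mathbf e\rfloor=c$. A vertex $c$ is *active* at $u$ if $\omega_c(u)>0$. For $p=0$ there is a single vertex, of weight one.

**Lemma 2.4.** At most $p+1$ vertices are active at $u$, and each satisfies $\|c-u\|_\infty<1$. Moreover, $|\mathcal If(u)-\mathcal If(u')|\le\|u-u'\|_1$.

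*Proof.* Each $\lfloor u_i+\tau\rfloor$ lies in $(u_i-1,u_i+1)$ and jumps at most once for $\tau\in[0,1)$. It differs from $\lfloor u'_i+\tau\rfloor$ on a set of measure at most $|u_i-u_i'|$. ∎

## 3 A stochastic algorithm and its convergence analysis

### 3.1 Framework of the algorithm

An error $\alpha$ in a unit normal displaces a hyperplane by about $\alpha R$ across a ball of radius $R$. A noisy cut of depth $r$ is therefore reliable only up to distance about $r/\alpha$. The algorithm uses $k$ shallow cuts to find one deeper cut, and repeats this on $J$ levels.

A cut of level $j$ costs about $Nk^j$ calls to find, so we can afford to measure its normal to accuracy $k^{-j/2}$. The radii then grow by a total factor of about $k^{J^2/4}$, which is the source of the constant $2$.

Set
$$\Lambda:=\ln(96\kappa),\qquad k:=\lceil9n\Lambda\rceil,\qquad J:=\big\lceil2\sqrt{\Lambda/\ln k}\,\big\rceil,\qquad\beta:=\frac1{4J},$$
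$$K_j:=\min\{k^{j/2},96\kappa\},\qquad\alpha_j:=\frac{\beta}{8K_j},\qquad c_j:=\frac34-j\beta .$$
Let $R_J:=3D$ and $R_{j-1}:=R_j/K_j$. Then $J\le\Lambda$ and $K_1\cdots K_J\ge96\kappa$, so
$$LR_0\le\varepsilon/32,\qquad\ln(1/\alpha_j)<3\Lambda .\tag{3.1}$$

**Definition 3.1.** A pair $(p,\nu)$ with $p\in X$ and $\nu\in N_X(p)$ is a *level-$j$ cut at $z$* if $g:=H(p)+\nu$ is nonzero and
$$\|p-z\|\le R_j,\qquad\langle g,z-p\rangle\ge c_jR_j\|g\| .$$

We may assume that $X$ is not a single point. Volumes and centroids are taken in the affine hull of $X$. Each estimate below uses Lemma 2.2 with fresh samples and failure probability $\delta/(3k^J)$.

> **Algorithm 1.** Run ${\rm Cut}_J(x_0)$. If it returns, or if any loop is exhausted, output $x_0$.
>
> **Procedure ${\rm Cut}_0(z)$.**
>
> **Step 1.** Compute an estimate $h$ of $H(z)$ to accuracy $\varepsilon/32$. Put $p(t):=P_X(z-th)$ and $\bar t:=2R_0/\varepsilon$.
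>
> **Step 2.** If $\|p(\bar t)-z\|<R_0$, stop the algorithm and output $p(\bar t)$. Otherwise choose $t\in(0,\bar t\,]$ with $\|p(t)-z\|=R_0$, and return $p=p(t)$ and $\nu=(z-p)/t-h$.
>
> **Procedure ${\rm Cut}_j(z)$, $j\ge1$.** Set $Y:=X\cap B(z,R_j-R_{j-1})$ and repeat the following at most $k$ times.
>
> **Step 1.** Let $y$ be the centroid of $Y$ and let $(p,\nu):={\rm Cut}_{j-1}(y)$.
>
> **Step 2.** Estimate $H(p)$ to accuracy $\alpha_j\varepsilon/4$ and add $\nu$ to obtain $\hat g$. If $\|\hat g\|\le3\varepsilon/4$, stop the algorithm and output $p$.
>
> **Step 3.** Put $\hat u:=\hat g/\|\hat g\|$. If $\langle\hat u,z-p\rangle\ge(c_j+\beta/4)R_j$, return $(p,\nu)$.
>
> **Step 4.** Replace $Y$ by $\{x\in Y:\langle\hat u,x-y\rangle\le0\}$.

All points used by ${\rm Cut}_j(z)$ lie in $X\cap B(z,R_j)$, so Assumption 2 applies to every call.

### 3.2 Convergence analysis

**Lemma 3.1.** Suppose that Assumption 1 holds and that all estimates have their stated accuracy. Then, for $z\in X$, the procedure ${\rm Cut}_j(z)$ either stops the algorithm at a point of residual at most $\varepsilon$ or returns a level-$j$ cut at $z$.

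*Proof.* Let $j=0$. In both cases of Step 2, the vector $\nu=(z-p)/t-h$ lies in $N_X(p)$, where $t=\bar t$ in the first case. By (3.1),
$$g=(z-p)/t+e,\qquad\|e\|=\|H(p)-h\|\le\varepsilon/16 .$$
In the first case $\|g\|\le\varepsilon/2+\varepsilon/16$. In the second, $R_0/t\ge\varepsilon/2\ge8\|e\|$, so $\langle g,z-p\rangle\ge\frac79R_0\|g\|$. This proves the claim for $j=0$.

Let $j\ge1$ and assume the claim for $j-1$. Write $R=R_j$, $r=R_{j-1}$, $\lambda=r/R$, and let $Y_0$ be the initial set $Y$. A stop in Step 2 gives $\|g\|\le\varepsilon$. Otherwise $u:=g/\|g\|$ satisfies
$$\|\hat u-u\|\le2\|\hat g-g\|/\|\hat g\|\le\alpha_j .$$
Since $\|p-z\|\le R$, a pair returned in Step 3 is a level-$j$ cut. It remains to show that Step 4 cannot be executed $k$ times.

The variational inequality for $H$ on the compact convex set $X\cap B(z,R)$ has a solution $y^*$ [9, Corollary 2.2.5]. Since $p$ lies in this set, pseudomonotonicity gives $\langle H(p),p-y^*\rangle\ge0$. Also $\langle\nu,p-y^*\rangle\ge0$, so $\langle u,p-y^*\rangle\ge0$.

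Put $y':=(1-\lambda)y^*+\lambda z\in Y_0$. Whenever Step 4 is reached,
$$\langle u,z-p\rangle\le(c_j+\beta/4+\alpha_j)R\le(c_{j-1}-\beta/2)R .$$
Because $(p,\nu)$ is a level-$(j-1)$ cut at $y$,
$$\langle u,y-y'\rangle=\langle u,y-p\rangle+(1-\lambda)\langle u,p-y^*\rangle-\lambda\langle u,z-p\rangle\ge\beta r/2 .$$
Hence $\langle\hat u,y-y'\rangle\ge\beta r/2-2R\alpha_j=\beta r/4$.

Thus every cut is nontrivial on the affine hull of $X$, and no point of $Y_0$ within distance $\beta r/4$ of $y'$ is ever removed. These points include the set $y'+\alpha_j(Y_0-y')$, whose volume is at least $\alpha_j^n\,{\rm vol}(Y_0)$. After $k$ cuts, Lemma 2.1 would give
$$\alpha_j^n\le(1-1/e)^k\le e^{-k/3}\le e^{-3n\Lambda},$$
contradicting (3.1). ∎

**Theorem 3.1.** Suppose that Assumptions 1 and 2 hold, and let $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 outputs a point of residual at most $\varepsilon$. It makes at most
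$$O\big(NJ^3k^{J+1}\ln(k^J/\delta)\big)$$
oracle calls, where $k^J\le k\exp(2\sqrt{\Lambda\ln k})$.

*Proof.* There are at most $k^J$ estimates on level $0$ and at most $k^{J-j+1}$ on level $j\ge1$, hence at most $3k^J$ in total. All are accurate with probability at least $1-\delta$.

A level-$J$ cut at $x_0$ cannot exist. Indeed, $\langle g,p-x^*\rangle\ge0$ gives
$$\langle g,x_0-p\rangle\le D\|g\|<c_JR_J\|g\| .$$
By Lemma 3.1 the algorithm therefore stops at a point of residual at most $\varepsilon$.

Since $K_j^2\le k^j$, an estimate on level $j$ costs $O(NJ^2k^j\ln(k^J/\delta))$ calls. Summing over the levels gives the bound. ∎

## 4 Lower bound and optimal oracle complexity

The hard problem has $J$ blocks of variables. Each block has a hidden target, which changes randomly as the higher blocks move. The noise conceals the operator in a block until the block below has reached its target. Finding a target requires information at $b$ separated points, and the lower block must be solved afresh at each of them. The costs therefore multiply.

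### 4.1 Construction of the mean operator

Fix integers $J,b\ge2$ and put
$$d:=2J+5,\qquad m:=bd,\qquad n:=Jm\ge36,\qquad w:=n^{-4},\qquad q:=n^2,$$
$$a_l:=n^{7l},\qquad\eta_1:=\tfrac12,\qquad\eta_{l+1}:=\frac{\eta_l}{n\,b^{l/2}},\qquad s_l:=\frac{a_l^2}{\eta_l}.$$
Take $X=\mathbb R^n$ and $x_0=0$. Split vectors into blocks $z=(z_1,\dots,z_J)$ with $z_l\in\mathbb R^m$, and write $z_{>l}:=(z_{l+1},\dots,z_J)$. Put $|z|_l:=\sum_{j\ge l}\|z_j\|_1$, so that $|z|_{J+1}=0$.

The instance is specified by *keys* $\vartheta_{l,i}(c)\in[0,1]$, indexed by $l\in[J]$, $i\in[m]$ and $c\in\mathbb Z^{m(J-l)}$. Define $\theta_l,\rho_l:\mathbb R^n\to\mathbb R^m$ by
$$\theta_{l,i}(z):=\mathcal I\vartheta_{l,i}(z_{>l}/a_l),\qquad\rho_l(z):=z_l/a_l-\theta_l(z).$$
Lemma 2.4 gives
$$\|\rho_l(z)-\rho_l(z')\|_\infty\le|z-z'|_l/a_l .\tag{4.1}$$

Let $\Gamma(\rho)$ be the projection of $\rho/w$ onto the unit $\ell_1$-ball of $\mathbb R^m$.

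**Lemma 4.1.** The map $\Gamma$ has the following properties.

(i) $\|\Gamma(\rho)\|\le1$ and $\langle\Gamma(\rho)-\Gamma(\rho'),\rho-\rho'\rangle\ge w\|\Gamma(\rho)-\Gamma(\rho')\|^2$.

(ii) $\langle\Gamma(\rho),\rho\rangle\ge\|\rho\|_\infty-w$.

(iii) $\Gamma(\rho)$ is unchanged if any coordinates with $|\rho_i|\le\|\rho\|_\infty-w$ are replaced by zero.

*Proof.* Part (i) is firm nonexpansiveness of the projection. For (ii), use $\langle\rho/w-\Gamma(\rho),e-\Gamma(\rho)\rangle\le0$, where $e$ is a signed coordinate vector with $\langle\rho,e\rangle=\|\rho\|_\infty$.

For (iii), recall that $\Gamma(\rho)_i={\rm sign}(\rho_i)(|\rho_i|/w-\lambda)_+$, where $\lambda\ge0$ and either $\lambda=0$ or $\|\Gamma(\rho)\|_1=1$. Conversely, these conditions characterize the projection among points of the ball. Every entry has modulus at most one, so $\lambda\ge\|\rho\|_\infty/w-1$. The coordinates in (iii) thus contribute zero, and the same $\lambda$ works after their removal. ∎

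Let $\mathsf z(x):=(x_1/s_1,\dots,x_J/s_J)$. For $0\le l\le J$ define $F^l:\mathbb R^n\to\mathbb R^n$ blockwise by
$$F^l_j(x):=\eta_j\Big(\frac{z_j}{4ma_j}+\mathbf 1_{\{j\le l\}}\,\Gamma(\rho_j(z))\Big),\qquad z=\mathsf z(x).$$
The operator $F^0$ does not depend on the keys. We have $\|F^l-F^{l-1}\|\le\eta_l$ and $\|F^l-F^0\|\le1$.

**Lemma 4.2.** Every $F^l$ is continuous and strongly monotone. If $j\le l$ and $\|\rho_j(\mathsf z(x))\|_\infty\ge2w$, then $\|F^l(x)\|\ge\eta_j/n$.

*Proof.* Continuity is clear. Let $\Delta$ denote the difference of a quantity at two points. We have $\Delta z_j=a_j(\Delta\rho_j+\Delta\theta_j)$, and Lemma 2.4 gives $\|\Delta\theta_j\|^2\le mn\|\Delta z_{>j}\|^2/a_j^2$. By Lemma 4.1(i),
$$\langle\Delta\Gamma(\rho_j),\Delta\rho_j+\Delta\theta_j\rangle\ge-\|\Delta\theta_j\|^2/(4w).$$
Since $\eta_js_j=a_j^2$, it follows that
$$\langle\Delta F^l,\Delta x\rangle\ge\sum_j\Big(\frac{a_j}{4m}\|\Delta z_j\|^2-\frac{a_jmn}{4w}\|\Delta z_{>j}\|^2\Big)\ge\sum_j\frac{a_j}{4m}\Big(1-\frac{2m^2}{n^2}\Big)\|\Delta z_j\|^2 .$$
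The last step uses $\sum_{i<j}a_i\le2a_jn^{-7}$. Strong monotonicity follows from $m\le n/2$.

For the second claim write $z_j/a_j=\rho_j+\theta_j$ with $\theta_j\in[0,1]^m$. Lemma 4.1(ii) gives
$$\langle F^l_j(x)/\eta_j,\rho_j\rangle\ge\|\rho_j\|_\infty-w-\tfrac14\|\rho_j\|_\infty\ge\tfrac14\|\rho_j\|_\infty .$$
Thus $\|F^l_j(x)\|\ge\eta_j/(4\sqrt m)\ge\eta_j/n$. ∎

With the notation of Lemma 2.3, define
$$v^l:=v_{F^l},\qquad H:=2\varepsilon v^J,\qquad\bar z(x):=\mathsf z(x-v^0(x)).$$
The map $\bar z$ does not depend on the keys. By Lemma 2.3, $\|v^l-v^0\|\le2$ and $v^0$ is $2q$-Lipschitz. Since $s_j\ge2n^{14}$ for all $j$,
$$\|\mathsf z(x-v^l(x))-\bar z(x)\|_1\le1,\qquad\|\bar z(x)-\bar z(x')\|_1\le\|x-x'\| .\tag{4.2}$$
Note that $wa_j\ge n^3$. Combining (2.1), (4.1), (4.2) and Lemma 4.2, we get
$$j\le l\ \text{ and }\ \|\rho_j(\bar z(x))\|_\infty\ge3w\quad\Longrightarrow\quad\|v^l(x)\|^q\ge\eta_j/n .\tag{4.3}$$

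**Lemma 4.3.** For every choice of keys, $H$ satisfies Assumption 1 with constants $L_0,D_0$ that do not depend on the keys and obey
$$L_0D_0/\varepsilon\le n^{24J}b^{J^2/4}.$$
Moreover, $\|H(x)\|\le\varepsilon$ implies $\|\rho_J(\bar z(x))\|_\infty<3w$.

*Proof.* By Lemma 2.3, $H$ is pseudomonotone and Lipschitz with constant $L_0:=4q\varepsilon$. It vanishes at the unique zero $x^*$ of $F^J$. At that point, Lemma 4.2 gives $\|\rho_j\|_\infty<2w$ for all $j$. Hence
$$\|x^*\|\le D_0:=2\sqrt n\,a_J^3/\eta_J .$$
Since $1/\eta_J=2n^{J-1}b^{J(J-1)/4}$, the bound on $L_0D_0/\varepsilon$ follows.

Finally, $n\ge2J^2b$ gives $n/\eta_J<2^q$. So (4.3) with $j=l=J$ yields $\|v^J(x)\|>1/2$ whenever $\|\rho_J(\bar z(x))\|_\infty\ge3w$. ∎

### 4.2 Construction of the samples

A sample is a family $\xi=(\xi(c))_{c\in\mathbb Z^n}$ of independent uniform variables on $[0,1]$. Put
$$\pi_l:=\min\{1,16J^2b^{1-l}/N\},\qquad\zeta_l(\xi,x):=\frac1{\pi_l}\sum_c\omega_c(\bar z(x))\,\mathbf 1_{\{\xi(c)\le\pi_l\}} .$$
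Then $\mathbb E\zeta_l=1$ and ${\rm Var}\,\zeta_l\le1/\pi_l-1\le Nb^{l-1}/(16J^2)$.

Let $\psi(t):=\min\{1,(4-t/w)_+\}$. Set $\chi_1:=1$ and
$$\chi_l(x):=\min_{j<l}\psi\big(\|\rho_j(\bar z(x))\|_\infty\big),\qquad l\ge2 .$$
The stochastic operator is
$$T(\xi,x):=2\varepsilon\Big[v^0(x)+\sum_{l=1}^J\big(\chi_l\zeta_1+(1-\chi_l)\zeta_l\big)\big(v^l(x)-v^{l-1}(x)\big)\Big].\tag{4.4}$$

**Lemma 4.4.** For all $x$ we have $\mathbb E[T(\xi,x)]=H(x)$ and $\mathbb E\|T(\xi,x)-H(x)\|^2\le\sigma^2$. Every sample $T(\xi,\cdot)$ is Lipschitz with constant at most $Nn^JL_0$.

*Proof.* The mean telescopes to $H$. By Lemma 2.3(ii), we always have $\|v^l-v^{l-1}\|\le2$.

If $\chi_l(x)<1$, then (4.3) applies with some $j<l$, so
$$\|v^l\|^{q-1}\ge\min\{1,\|v^l\|^q\}\ge\eta_{l-1}/n .$$
In this case Lemma 2.3(ii) gives
$$\|v^l-v^{l-1}\|\le2n\eta_l/\eta_{l-1}=2b^{-(l-1)/2}.$$
Each summand in (4.4) therefore deviates from its mean by at most $\sqrt N/(2J)$ in $L^2$. By Minkowski's inequality, $T(\xi,x)-H(x)$ has $L^2$-norm at most $\varepsilon\sqrt N=\sigma$.

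By (4.1), (4.2) and Lemma 2.4, $\chi_l$ is $1$-Lipschitz and $\zeta_l(\xi,\cdot)$ is $(1/\pi_J)$-Lipschitz. The scalar coefficients in (4.4) thus lie in $[0,1/\pi_J]$ and are $(2/\pi_J)$-Lipschitz. Hence $T(\xi,\cdot)$ has Lipschitz constant at most
$$2\varepsilon\big[2q+J(4q+4)/\pi_J\big]\le5JL_0/\pi_J\le5JNb^{J-1}L_0\le Nn^JL_0 .\qquad∎$$

### 4.3 Complexity analysis

We now draw all keys independently and uniformly from $[0,1]$. We simulate the algorithm in a game that reveals more information than the oracle does.

**Definition 4.1.** A *level-$l$ probe* is a point $z\in\mathbb R^n$ submitted at level $l$. It is *new* if $|z-y|_l>wa_l$ for every earlier new level-$l$ probe $y$. The *answer* to a new probe consists of the set
$$I(z):=\{i\in[m]:|\rho_{l,i}(z)|\ge\|\rho_l(z)\|_\infty-5w\}$$
and all keys $\vartheta_{l,i}(c)$ with $i\in I(z)$ and $\|c-z_{>l}/a_l\|_\infty<2$. Other probes receive no answer. A level-$l$ probe, new or not, is a *hit* if $\|\rho_l(z)\|_\infty\le4w$.

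**Lemma 4.5.** After a level-$l$ probe at $z$, the answers received so far determine $\|\rho_l(z')\|_\infty$ and $\Gamma(\rho_l(z'))$ for all $z'$ with $\|z'-z\|_1\le1$.

*Proof.* Some new level-$l$ probe $y$, possibly $z$ itself, has $|z-y|_l\le wa_l$. Then $|z'-y|_l\le2wa_l$. Every vertex active at $z'_{>l}/a_l$ is within $\ell_\infty$-distance $1+2w<2$ of $y_{>l}/a_l$. So $\rho_{l,i}(z')$ is known for $i\in I(y)$. For $i\notin I(y)$, (4.1) gives
$$|\rho_{l,i}(z')|<\|\rho_l(y)\|_\infty-3w\le\|\rho_l(z')\|_\infty-w .$$
Now apply Lemma 4.1(iii). ∎

**The simulation.** To answer a call $(\xi_j,x)$, put $z=\bar z(x)$ and inspect the at most $n+1$ variables $\xi_j(c)$ with $c$ active at $z$. The call is *$l$-lucky* if one of them is at most $\pi_l$. An $l$-lucky call is also lucky at all lower levels.

For $l=1,2,\dots,J$ in turn, make a level-$l$ probe at $z$ if the call is $l$-lucky, or if $l\ge2$ and the level-$(l-1)$ probe was a hit. Stop at the first level where neither condition holds.

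Suppose that levels $1,\dots,l$ were probed. Every later summand of (4.4) vanishes. Indeed, for $l'>l$ we have $\zeta_{l'}=0$, and either $l=0$ and $\zeta_1=0$, or $l\ge1$ and $\chi_{l'}=0$.

The first $l$ summands can be computed by Lemma 4.5. By (4.2), each of $v^1(x),\dots,v^l(x)$ is the unique solution of its equation (2.1) in the region where the required values of $\Gamma$ are known. Thus the call can be answered.

When the algorithm outputs $\hat x$, make one final level-$J$ probe at $\bar z(\hat x)$. By Lemma 4.3, success requires this probe to be a hit.

We have obtained a probing strategy that depends only on earlier answers and on randomness independent of the keys. We let it halt if it receives answers that cannot occur in this game.

For a new level-$l$ probe $z$, let $c(z)$ be a vertex of largest weight at $z_{>l}/a_l$, chosen by a fixed rule. Its weight is at least $1/n$. Call an index $i\in I(z)$ *fresh* if the key $\vartheta_{l,i}(c(z))$ appears in no earlier answer.

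Put $Q:=n^J$. Let $\mathcal B$ be the event that, for some $l$, one of the first $Q$ new level-$l$ probes has at least $d$ fresh indices.

**Lemma 4.6.** $\mathbb P(\mathcal B)\le1/n$.

*Proof.* Fix a level $l$, a vertex $c$, and a set $S\subset[m]$ of size $d$. Put $\Theta:=(\vartheta_{l,i}(c))_{i\in S}$. Call a new level-$l$ probe $z$ *close* if $\|c-z_{>l}/a_l\|_\infty<2$, and *active* if $c$ is active at $z_{>l}/a_l$. Active probes are close.

Run the same strategy in a modified game with two changes.

- At an active probe, compute $I(z)$, and the maximum in its definition, from the indices outside $S$ only.
- At a close but inactive probe, halt if $I(z)\cap S\ne\emptyset$.

At an inactive probe, $\rho_l(z)$ does not involve $\Theta$. No answer in the modified game contains an entry of $\Theta$. So the modified game does not depend on $\Theta$. It has two further properties.

(a) The two games make the same probes up to and including the first probe at which the true game discloses an entry of $\Theta$. Indeed, at every earlier close probe we have $I(z)\cap S=\emptyset$. The maximum is then attained outside $S$, and the answers agree.

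(b) If the modified game makes an active probe, then the two games make the same probes up to and including the first such probe. Indeed, all earlier answers were true answers.

Let $E_c$ be the event that one of the first $Q$ new level-$l$ probes of the true game is active. By (b), the corresponding event for the modified game is contained in $E_c$. By Lemma 2.4, $\sum_c\mathbb P(E_c)\le nQ$.

Let $\mathcal B_{l,c,S}$ be the event that one of the first $Q$ new level-$l$ probes $z$ has $c(z)=c$ and all indices of $S$ fresh. By (a), this $z$ is also among the first $Q$ new level-$l$ probes of the modified game.

Condition on all randomness except $\Theta$. This fixes the probes of the modified game. At such a probe with $c(z)=c$, the variables $\rho_{l,i}(z)$, $i\in S$, are independent and have densities at most $n$. The inclusion $S\subseteq I(z)$ forces their moduli to lie within $5w$ of one another. Given the first of them, each other one must lie in a set of length at most $20w$. This has probability at most $(20wn)^{d-1}\le n^{-2(d-1)}$. Therefore
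$$\mathbb P(\mathcal B_{l,c,S})\le Q\,n^{-2(d-1)}\,\mathbb P(E_c).$$
Summing over $c$, the at most $n^d$ sets $S$, and the at most $n$ levels gives
$$\mathbb P(\mathcal B)\le n^{2J+4-d}=1/n .\qquad∎$$

**Lemma 4.7.** Suppose that $\mathcal B$ does not occur. Let a level-$l$ probe $z$ be a hit, and suppose that at most $Q$ new level-$l$ probes have been made up to and including $z$. Then at least $b$ of these new probes $y$ satisfy $|y-z|_{l+1}\le wa_{l+1}/2$.

*Proof.* Some new level-$l$ probe $y^0$ has $|y^0-z|_l\le wa_l$. By (4.1), $\|\rho_l(y^0)\|_\infty\le5w$, so $I(y^0)=[m]$.

If $i\in I(y)$ is not fresh at a new probe $y$, then an earlier new level-$l$ probe $y'$ disclosed $\vartheta_{l,i}(c(y))$. This gives $i\in I(y')$ and $|y-y'|_{l+1}\le3na_l$. So for every $i\in[m]$ there is a chain of successively earlier new probes that starts at $y^0$ and ends at a probe where $i$ is fresh.

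If some chain has at least $b$ members, take its first $b$ members. Otherwise take the ends of all the chains. Each end serves fewer than $d$ indices, so there are at least $m/d=b$ of them. In both cases the chosen probes satisfy
$$|y-z|_{l+1}\le(3nb+w)a_l\le n^3a_l/2=wa_{l+1}/2 .\qquad∎$$

**Theorem 4.1.** Let $J,b\ge2$ be integers, $n\ge Jb(2J+5)$ and $N\ge1$.

(i) If $\kappa\ge n^{24J}b^{J^2/4}$, then $\mathcal C\ge Nb^J/n^4$.

(ii) If $\kappa\ge Nn^{25J}b^{J^2/4}$, then $\mathcal C_{\rm Lip}\ge Nb^J/n^4$.

*Proof.* Adding coordinates that $T$ ignores, and in which it is zero, preserves all assumptions. So we may take $n=Jb(2J+5)$. By Lemmas 4.3 and 4.4, replacing $x$ by $xD_0/D$ turns every instance above into a member of the required class. It therefore suffices to treat the instances as constructed.

Consider an algorithm with $M\le Nb^J/n^4$ calls. Let $W_l$ be the number of new level-$l$ probes made before the final probe. Let $U_l$ be the number of distinct inspected variables $\xi_j(c)$ whose value is at most $\pi_l$.

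A variable inspected for the first time is uniform and independent of the past, so $\mathbb EU_l\le(n+1)M\pi_l$. For $Z:=\sum_lb^{l-1}U_l$, the inequalities $n\ge4J^2$ and $n\ge36$ give
$$\mathbb EZ\le16J^3(n+1)M/N\le n^3M/(2N)\le b^J/(2n).$$
By Markov's inequality and Lemma 4.6, with probability at least $1-2/n$ we have $Z<b^J/2$ and $\mathcal B$ does not occur. Assume this from now on.

Two calls that inspect the same variable have points $\bar z(x)$ at $\ell_1$-distance less than $2n\le wa_l$. At most one of them can produce a new level-$l$ probe. Hence at most $U_l$ new level-$l$ probes come from $l$-lucky calls. In particular, $W_1\le U_1$.

For $l\ge2$, every other new level-$l$ probe is located at a hit of level $l-1$. These probes are at mutual $|\cdot|_l$-distance greater than $wa_l$. If $W_{l-1}\le Q$, Lemma 4.7 assigns to them pairwise disjoint sets of $b$ new level-$(l-1)$ probes each. Thus
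$$W_l\le U_l+W_{l-1}/b .$$
Induction on $l$ now gives
$$W_l\le b^{1-l}\sum_{j\le l}b^{j-1}U_j\le b^{1-l}Z<Q .$$

In particular $W_J<b/2$. Even with the final probe, there are fewer than $b$ new level-$J$ probes. By Lemma 4.7 the final probe is not a hit, so the algorithm fails.

The success probability, averaged over the keys, is therefore at most $2/n<2/3$. The same bound holds for some fixed choice of keys. ∎

### 4.4 Optimal oracle complexity

Put
$$\mathcal E(n,\kappa):=\ln n+\ln\ln\kappa\,\sqrt{\ln\kappa/\ln n}.$$

**Theorem 4.2.** There is an absolute constant $C$ such that, for all $n\ge2$, $\kappa\ge16$ and $N\ge1$,
$$\Big|\ln\frac{\mathcal C}{N}-2\sqrt{\ln n\,\ln\kappa}\Big|\le C\,\mathcal E(n,\kappa).\tag{4.5}$$
If in addition $\kappa/N\ge16$, then
$$\ln\frac{\mathcal C_{\rm Lip}}{N}\ge2\sqrt{\ln n\,\ln(\kappa/N)}-C\,\mathcal E(n,\kappa/N).\tag{4.6}$$

*Proof.* Theorem 3.1 with $\delta=1/3$ gives
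$$\ln(\mathcal C/N)\le2\sqrt{\Lambda\ln k}+O(\ln k).$$
Here $\Lambda=\ln\kappa+O(1)$ and $\ln k=\ln n+O(\ln\ln\kappa)=O(\mathcal E(n,\kappa))$. The upper bound in (4.5) follows from the inequality $\sqrt{s+t}\le\sqrt s+t/\sqrt s$.

For the lower bounds, let $\kappa'=\kappa$ in (4.5) and $\kappa'=\kappa/N$ in (4.6). Put
$$\tau:=2\sqrt{\ln\kappa'/\ln n},\qquad J:=\lfloor\tau\rfloor-50 ,$$
and, if $J\ge2$, put $b:=\lfloor n/(5J^2)\rfloor$. The main term to be proved is $\tau\ln n$.

Suppose that $J,b\ge2$. Then $Jb(2J+5)\le n$ and
$$n^{25J}b^{J^2/4}\le n^{(J+50)^2/4}\le\kappa' ,$$
so Theorem 4.1 applies. Since $b\ge n/(10J^2)$, it gives the lower bound
$$J\ln b-4\ln n\ge\tau\ln n-55\ln n-\tau\ln(10\tau^2)\ge\tau\ln n-C\,\mathcal E(n,\kappa').$$

In the remaining cases $\tau<52$ or $n<10\tau^2$, and so $\tau\ln n=O(\mathcal E(n,\kappa'))$. It then suffices to show that $\mathcal C_{\rm Lip}\ge N/36$. Take $X=\mathbb R^n$, $x_0=0$, a unit vector $e$, a standard normal $\xi$, and
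$$T_\pm(\xi,x):=(2\varepsilon/D)x\pm2\varepsilon e+\sigma\xi e .$$
Both instances satisfy Assumptions 1–3, and no point has residual at most $\varepsilon$ for both. With $M$ calls, the Kullback–Leibler divergence between the observations is at most $8M/N$. Pinsker's inequality forces $2\sqrt{M/N}\ge1/3$. ∎

**Corollary 4.1.** Let $\kappa\to\infty$ with $\ln\ln\kappa=o(\ln n)$ and $\ln n=o(\ln\kappa)$. Then, uniformly in $\sigma\ge\varepsilon$,
$$\mathcal C=\frac{\sigma^2}{\varepsilon^2}\exp\Big((2+o(1))\sqrt{\ln n\,\ln\kappa}\Big).$$
If $\sigma/\varepsilon=\kappa^{o(1)}$, the same formula holds for $\mathcal C_{\rm Lip}$. In particular, no algorithm has oracle complexity polynomial in $n$, $\ln\kappa$ and $\sigma/\varepsilon$, even for $L$-Lipschitz samples that may be reused.

*Proof.* In this regime $\mathcal E(n,\kappa)=o(\sqrt{\ln n\ln\kappa})$. Apply Theorem 4.2 and $\mathcal C_{\rm Lip}\le\mathcal C$. For the last claim take $\sigma=\varepsilon$, and note that $\sqrt{\ln n\ln\kappa}$ grows faster than $\ln n+\ln\ln\kappa$. ∎

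**Remark 4.1.** The same rate holds for the mean squared natural residual used in [11, 17]. The output of Algorithm 1 always satisfies $r_{1/L}(\hat x)\le3\|\hat x-x^*\|\le12D$. Choosing $\delta=\kappa^{-2}$ thus gives $\mathbb E[r_{1/L}(\hat x)^2]\le145\varepsilon^2/L^2$. The lower bound transfers by Markov's inequality, because the hard instances are unconstrained. For fixed $L,D,\sigma$, under Assumptions 1 and 2 and in the regime of Corollary 4.1, the optimal cost of mean squared residual $\varsigma$ is therefore
$$\varsigma^{-1}\exp\Big((\sqrt2+o(1))\sqrt{\ln n\,\ln(1/\varsigma)}\Big).$$

## 5 Conclusions

We have determined the oracle complexity of pseudomonotone stochastic variational inequalities, with the sharp constant in the exponent, when the dimension lies between polylogarithmic and polynomial in $\kappa$. In this range the dependence on $\kappa$ can be made smaller than any power, but not polylogarithmic. The latter already fails for reaching the noise level with Lipschitz samples and a mean that is a positive multiple of a monotone operator. The difficulty identified in [17] is thus a property of the problem class, and no choice of acceleration scheme removes it.

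Our bounds count oracle calls only. Algorithm 1 computes centroids and uses $L$, $D$ and $\sigma$. Theorem 4.2 does not identify the leading behavior of $\mathcal C/N$ when $n$ is polylogarithmic or polynomial in $\kappa$, where its error term is at least comparable to its main term.
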